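# Tight approximation bounds for partitioning a graph into low-diameter clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $s$-club is a set of vertices that induces a subgraph of diameter at most $s$. For every fixed $s\ge 2$, and assuming $\mathrm{P}\ne\mathrm{NP}$, we determine how well a minimum partition of an $n$-vertex graph into $s$-clubs can be approximated in polynomial time. Up to constants that depend on $s$, the best factor is $\sqrt{n\log n}$ for even $s$ and $n$ for odd $s$. For even $s$, the same answer holds for covering. This removes a factor of $\log n$ from the guarantee of Zhang et al. and raises their $n^{1/2-\varepsilon}$ hardness bound to match. For fixed odd $s\ge3$, covering is easier than partitioning: we give an $O(n\sqrt{\log\log n/\log n})$ approximation and prove hardness at $\Omega(n/\log n)$, which leaves a gap. All of our reductions are deterministic, and their yes-instances can be partitioned into just two $s$-clubs.

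**Key words:** approximation algorithm, hardness of approximation, $s$-club, partitioning, covering, dominating set

## 1. Introduction

A natural requirement in graph clustering is that any two members of a cluster be connected by a short path inside the cluster. A set $S\subseteq V$ in a graph $G=(V,E)$ is an *$s$-club* if the induced subgraph $G[S]$ has diameter at most $s$ (Mokken 1979). We write $\mathrm{cl}_s(G)$ for the least number of $s$-clubs that partition $V$, and $\overline{\mathrm{cl}}_s(G)$ for the least number that cover $V$. The two numbers can differ when $s\ge2$, since a subset of an $s$-club need not be an $s$-club.

The strongest approximation results that we know of are due to Zhang et al. (2024), who build on Deogun et al. (1997) and Dondi et al. (2019). Let $n=|V|$. For even $s$, they approximate both problems within $4\sqrt n\,(\ln n)^{3/2}$ and prove that a factor of $n^{1/2-\varepsilon}$ is NP-hard to achieve. For odd $s$, they prove the same for $n^{1-\varepsilon}$. These results identify the exponent of $n$. They leave open the order of the best factor, and whether much better guarantees are possible when the optimum is a constant.

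For even $s$, we answer both questions. We give a $\sqrt{2n\ln(en)}$ approximation for both problems. We then show, for each fixed even $s$, that it is NP-hard to distinguish graphs that can be partitioned into two $s$-clubs from graphs whose covers all need $\Omega(\sqrt{n\log n})$ of them.

For fixed odd $s\ge3$, the two problems behave differently. It is NP-hard to distinguish $\mathrm{cl}_s(G)\le2$ from $\mathrm{cl}_s(G)=\Omega(n)$. So, unless $\mathrm P=\mathrm{NP}$, the partition into singletons has the best possible guarantee up to a constant. Covering, in contrast, admits an $o(n)$ approximation. Table 1 collects the results. Covering with odd $s$ is the one case in which our bounds do not match.

**Table 1.** Approximation factors for fixed $s\ge2$. The constant $c>0$ depends on $s$.

| Problem | Previous factor | New factor | Previously NP-hard | Now NP-hard |
|---|---|---|---|---|
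| even $s$, both variants | $4\sqrt n(\ln n)^{3/2}$ | $\sqrt{2n\ln(en)}$ | $n^{1/2-\varepsilon}$ | $c\sqrt{n\ln n}$ |
| odd $s$, partitioning | $n$ (trivial) | unchanged | $n^{1-\varepsilon}$ | $cn$ |
| odd $s$, covering | $n$ (trivial) | $O\big(n\sqrt{\log\log n/\log n}\big)$ | $n^{1-\varepsilon}$ | $cn/\ln n$ |

The earlier reductions inherit their gap from clique partitioning. Ours create the gap directly and use no probabilistically checkable proofs. They rely on the fact that a few vertices of an $s$-club can force many others into it. We arrange that the forced vertices spell out a solution to an NP-complete problem.

**Outline.** Section 2 reviews earlier work. Section 3 gives the algorithms and the hardness proofs, first for even $s$ and then for odd $s$. Section 4 lists open questions.

## 2. Background and Literature Review

Graphs are simple and undirected, and distances count edges. Throughout, $s\ge2$ and $r:=\lfloor s/2\rfloor$. We write $[k]=\{1,\dots,k\}$ and $N^k[v]=\{u\in V\mid \mathrm{dist}_G(u,v)\le k\}$. Each ball $N^r[v]$ is an $s$-club. To *join* two vertices by a path of length $\ell$ means to add such a path with $\ell-1$ new interior vertices.

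### 2.1. Lower and upper bounds

Let $\alpha(G^s)$ be the largest number of vertices whose pairwise distances in $G$ exceed $s$. An $s$-club contains at most one of these vertices, which gives a known bound (Yezerska et al. 2019, Zhang et al. 2024).

**Lemma 1.** *Every graph satisfies $\alpha(G^s)\le\overline{\mathrm{cl}}_s(G)\le\mathrm{cl}_s(G)$.*

Upper bounds come from domination. Desormeaux et al. (2014) prove that a graph of diameter two has a total dominating set of size at most $1+\sqrt{n\ln n}$, and that this order of magnitude is attained. Their examples limit algorithms whose clusters are balls. They do not limit general algorithms, since each example is itself a 2-club.

### 2.2. Approximation algorithms and hardness

Dondi et al. (2019) approximate 2-club covering with a greedy dominating set. Zhang et al. (2024) extend this to all even $s$ and obtain a partition by breadth-first search. They note that the factor drops to $2\sqrt{n\ln n}$ if the NP-hard domination problem is solved exactly. Their hardness proofs combine the constructions of Deogun et al. (1997) with the inapproximability of clique partitioning (Zuckerman 2006).

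Several exact problems with two clusters are known to be NP-complete. These include partitioning into two 2-clubs (Chang et al. 2014), covering with two 2-clubs (Dondi and Lafond 2023), and covering with two 3-clubs (Dondi et al. 2019). Monti and Sinaimeri (2024) prove the same for partitioning a bipartite graph into two $s$-clubs when $s\ge3$ is odd or $s\ge8$ is even. These results separate an optimum of two from an optimum of at least three.

We reduce from *set splitting*. An instance $\Phi$ is a list of nonempty sets $Z_1,\dots,Z_m$, each of size at most three. It is *splittable* if the elements can be divided into two sides so that every $Z_i$ meets both sides.

**Lemma 2 (Lovász 1973; see Garey and Johnson 1979, problem SP4).** *Deciding whether $\Phi$ is splittable is NP-complete.*

By repeating sets, we may assume that $m$ exceeds any given constant.

Several of our ingredients are borrowed. Algorithm 1 adapts the usual split into small and large degrees for dominating a graph of diameter two. Lemma 3 adapts the pendant paths and the clique of auxiliary vertices from Deogun et al. (1997). Lemma 4 encodes a solution as a path that avoids forbidden pairs, as in Gabow et al. (1976). Section 3.3 uses two folklore objects: the majority sets that give an integrality gap for set cover, and the coloring of pairs of binary strings by their first difference. Lemma 7 uses the selection argument from proofs of Ramsey's theorem (Erdős and Szekeres 1935).

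## 3. Approximation Algorithms and Hardness

### 3.1. Approximation algorithm for even $s$

Algorithm 1 adds a preliminary loop to the algorithm of Zhang et al. (2024). If an uncovered vertex has a small ball, then *every* vertex of that ball becomes a center. The greedy rule is applied only once all uncovered vertices have large balls.

**Algorithm 1** Threshold-Partitioning$(G,s,d)$

1. Set $U\leftarrow V$ and $D\leftarrow\emptyset$.
2. While some $u\in U$ has $|N^r[u]|<d$, set $D\leftarrow D\cup N^r[u]$ and $U\leftarrow U\setminus N^s[u]$.
3. While $U\ne\emptyset$, choose $v\in V$ maximizing $|N^r[v]\cap U|$, add $v$ to $D$, and set $U\leftarrow U\setminus N^r[v]$.
4. Grow a breadth-first forest with root set $D$, and return the vertex sets of its trees.

Since $s=2r$, every vertex removed from $U$ is within distance $r$ of $D$. The trees therefore have depth at most $r$, and the output is a partition into $|D|$ $s$-clubs.

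**Theorem 1.** *Let $s\ge2$ be even and let $\alpha=\alpha(G^s)$. For some $d\in[n]$, Algorithm 1 returns a partition into at most*
$$2\sqrt{\alpha n\ln(en/\alpha)}$$
*$s$-clubs. Consequently, minimum $s$-club partitioning and covering have a polynomial-time $\sqrt{2n\ln(en)}$ approximation.*

*Proof of Theorem 1.* Let $x=n/\alpha$, $\lambda=1+\ln x$ and $\delta=\sqrt{x\lambda}$. Then $1\le\lambda\le x$, so $1\le\delta\le x$. Take $d=\lceil\delta\rceil$.

The vertices $u$ chosen in step 2 have pairwise distances greater than $s$, and each contributes fewer than $\delta$ centers. Step 2 thus adds at most $\alpha\delta$ centers.

Throughout step 3,
$$\sum_{v\in V}|N^r[v]\cap U|=\sum_{u\in U}|N^r[u]|\ge\delta|U|.$$
So each iteration removes at least $\max\{1,\delta|U|/n\}$ vertices. Let $g(z)=\min\{1,n/(\delta z)\}$, which is nonincreasing. If an iteration reduces $|U|$ from $z_1$ to $z_0$, then $\int_{z_0}^{z_1}g\ge(z_1-z_0)g(z_1)\ge1$. The number of iterations is therefore at most
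$$\int_0^n g(z)\,dz=\frac n\delta(1+\ln\delta)\le\frac{n\lambda}{\delta}.$$
Hence $|D|\le\alpha\delta+n\lambda/\delta=2\sqrt{\alpha n\lambda}$.

For the approximation algorithm, return $\{V\}$ if $G$ has diameter at most $s$. Otherwise, try every $d\in[n]$ and keep the best partition. In this case $k:=\overline{\mathrm{cl}}_s(G)\ge2$. The function $z\ln(en/z)$ increases on $(0,n]$, so Lemma 1 gives
$$|D|\le2\sqrt{kn\ln(en/k)}\le k\sqrt{2n\ln(en)}.$$
Since $k\le\mathrm{cl}_s(G)$, the guarantee holds for both problems. $\square$

### 3.2. Tools for the hardness proofs

In Sections 3.2–3.4, $s$ is fixed and implicit constants may depend on it.

Our first tool lets us impose the distance requirement on selected pairs only. Let $B$ be a graph and let $\Gamma$ be a set of pairs of distinct vertices, called *demands*. A set $S\subseteq V(B)$ is *feasible* if $\mathrm{dist}_{B[S]}(u,v)\le s$ for every demand $\{u,v\}\subseteq S$. An *exemption family* is a family $\mathcal C$ of subsets of $V(B)$ such that no member contains a demand, while every vertex and every non-demand pair lies in some member.

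**Lemma 3.** *Given $(B,\Gamma)$, and an exemption family $\mathcal C$ if $s$ is even, one can construct in polynomial time a graph $G$ that contains $B$ as an induced subgraph and has the following properties, where $W=V(G)\setminus V(B)$.*

*(a) If $S$ is feasible, then $S\cup W$ is an $s$-club of $G$.*

*(b) If $S'$ is an $s$-club of $G$, then $S'\cap V(B)$ is feasible.*

*The graph $G$ has $r|V(B)|+|\mathcal C|$ vertices if $s$ is even, and $(r+1)|V(B)|+1$ vertices if $s$ is odd.*

*Proof of Lemma 3.* Suppose first that $s=2r$. Attach to each $v\in V(B)$ a pendant path of length $r-1$ with far end $v^*$, where $v^*=v$ if $r=1$. For each $C\in\mathcal C$, add a *hub* adjacent to $v^*$ for all $v\in C$. Make the hubs a clique.

In $G[S\cup W]$, every vertex is within distance $r$ of a hub, and every vertex of $W$ is within distance $r-1$ of a hub. So pairs that meet $W$ are at distance at most $2r$. A non-demand pair in $S$ is connected through a common hub in $2r$ steps. Demands are handled by feasibility. This proves (a) for even $s$.

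Now suppose that $s=2r+1$. Attach to each $v\in V(B)$ a pendant path of length $r$ with far end $v^*$. Add the edge $u^*v^*$ for every non-demand pair $\{u,v\}$, and add one vertex adjacent to all the $v^*$. In $G[S\cup W]$, this last vertex is within distance $r$ of all of $W$ and within distance $r+1$ of all of $S$. A non-demand pair in $S$ is connected through $u^*v^*$ in $2r+1$ steps. Again (a) follows.

In both constructions, a path between distinct $u,v\in V(B)$ whose interior is nonempty and lies in $W$ has length at least $s$. Equality is possible only if $\{u,v\}$ is not a demand. Hence a path of length at most $s$ between the ends of a demand lies entirely in $B$. This proves (b). $\square$

Our second tool makes certain feasible sets encode a splitting. A *frame* consists of a graph $F$, a set of demands $\Gamma_0$, and disjoint sets $A_1,\dots,A_M\subseteq V(F)$ with $M\ge4$. The vertices of $A_\mu$ are the *anchors of color $\mu$*, and $A$ denotes the set of all anchors. We require:

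- **(F1)** The ends of each demand in $\Gamma_0$ are at distance at most $s$ in $F$.
- **(F2)** Anchors of different colors are at distance at least $s$ in $F$.

A vertex set is *active* if it contains all of the following:

- **(A1)** anchors of four different colors;
- **(A2)** two anchors of different colors whose distance in $F$ exceeds $s$;
- **(A3)** a vertex of $F$ whose distance in $F$ from every anchor is at least $s/2$.

Given a frame and an instance $\Phi$, we construct $(B,\Gamma)$ as follows.

*Labels.* There are layers $1,\dots,J$, where $J=8m+1$. For $i\in[m]$, layer $4i$ has the labels $+z$ for $z\in Z_i$, and layer $4(m+i)+1$ has the labels $-z$ for $z\in Z_i$. Every other layer has a single blank label.

*Nodes.* A *word* of layer $j$ is a sequence of $\min\{j+1,3\}$ distinct colors. For every layer $j\in[J]$, create one vertex, called a *token*, for each choice of a word and a label of that layer. We regard an anchor of color $\mu$ as lying in layer $0$ with word $(\mu)$. Anchors and tokens are together called *nodes*. The *color* of a node is the last entry of its word.

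Let $x$ be a node in layer $j<J$ with word $\pi$, and let $\kappa$ be a color not in $\pi$. Append $\kappa$ to $\pi$, and drop the first entry if there are now four. The tokens of layer $j+1$ with the resulting word are the *$\kappa$-successors* of $x$.

*The graph $B$.* Start with $F$ and the tokens. Make each token adjacent to all anchors of its color. Join each node to each of its successors by a path of length $s-1$, called a *bridge*. Finally, add a vertex $\omega$ and join it to every token by a path of length $r$.

*The demands $\Gamma$.* These are the pairs in $\Gamma_0$, together with:

- each node in a layer $j<J$ paired with each anchor whose color is not in its word;
- each pair of tokens with opposite labels $+z$ and $-z$;
- $\omega$ paired with each other vertex of $B$.

The graph $F$ is an induced subgraph of $B$, and anchors are its only vertices with neighbors outside $F$. There are $O(M^3m)$ tokens, and
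$$|V(B)|=|V(F)|+O(M|A|+M^4m).\tag{1}$$

**Lemma 4.** *If $\Phi$ is splittable, then $V(B)$ can be partitioned into a feasible set and an $s$-club of $B$. If some feasible set is active, then $\Phi$ is splittable.*

*Proof of Lemma 4.* Given a splitting, choose one label in each layer, using $+z$ only for elements on the first side and $-z$ only for elements on the second. Let $R$ consist of $\omega$, the interiors of its paths, and all tokens with unchosen labels. Every vertex of $B[R]$ is within distance $r$ of $\omega$, so $R$ is an $s$-club.

The set $V(B)\setminus R$ contains $F$, so it satisfies $\Gamma_0$ by (F1). It contains neither $\omega$ nor opposite labels. For a demand between a node and an anchor of color $\kappa$, take the bridge to the $\kappa$-successor with the chosen label, followed by one edge. This path has length $s$. Thus $V(B)\setminus R$ is feasible.

For the second statement, let $S$ be feasible and active. A path from the vertex in (A3) to $\omega$ passes an anchor and then a token, so it has length at least $\lceil s/2\rceil+1+r>s$. Hence $\omega\notin S$.

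Cut any path of $B[S]$ between two nodes at the nodes that it visits. Each resulting *segment* is one of the following:

- an edge between a token and an anchor of the same color;
- a bridge;
- a path in $F$ between two anchors.

A segment whose ends differ in color has length at least $s-1$. By (F2), it has length at least $s$ if both ends are anchors. We use two facts.

(i) A path of length at most $s$ between nodes of different colors has at most two segments.

(ii) If a single segment connects a token to an anchor, then either they have the same color, or the token is in layer 1 and its word begins with the anchor's color.

*Step 1: $S$ contains a token of layer 1.* The anchors in (A2) form a demand, and a path of length at most $s$ between them cannot stay in $F$. By (i), the path in $B[S]$ consists of two segments that meet at a token. By (ii), this token is in layer 1.

*Step 2: successors are forced.* Let $x\in S$ be a token in layer $j<J$ with word $\pi$, and let $y\in S$ be an anchor of a color $\kappa$ not in $\pi$. We claim that $S$ contains a $\kappa$-successor of $x$.

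By feasibility, (i) and (ii), there is an $x,y$-path in $B[S]$ of length at most $s$ with exactly two segments. Let $x'$ be its middle node. If $x'$ were an anchor, its color would be in $\pi$ by (ii). The second segment alone would then have length at least $s$, which is too long. So $x'$ is a token, and the first segment is a bridge.

Suppose that $x$ is a successor of $x'$. Then $\pi$ contains the color of $x'$, and it contains the whole word of $x'$ if $x'$ is in layer 1. Applying (ii) to $x'$ and $y$ puts $\kappa$ in $\pi$, a contradiction. Hence $x'$ is a successor of $x$. Its layer is at least 2, so its color is $\kappa$ by (ii).

*Step 3: reading off a splitting.* Fix four colors as in (A1). Every word omits at least one of them. Steps 1 and 2 therefore give tokens $x_1,\dots,x_J\in S$, each a successor of the previous one, such that $x_j$ is in layer $j$ and $x_2,\dots,x_J$ use only these four colors. Any four consecutive tokens have distinct colors. So, for $j,j'\ge2$, the tokens $x_j$ and $x_{j'}$ have the same color exactly when $j\equiv j'\pmod 4$.

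Suppose that $x_{4i}$ and $x_{4(m+i')+1}$ have opposite labels. They form a demand and differ in color, so by (i) they are connected by at most two segments. Their layers differ by at least five, so bridges alone do not suffice. The path must therefore have an anchor as its middle node. But then (ii) gives both tokens the color of this anchor, a contradiction.

Put an element $z$ on the first side exactly when some $x_j$ has label $+z$. For each $i$, the labels of $x_{4i}$ and $x_{4(m+i)+1}$ show that $Z_i$ meets both sides. $\square$

Lemmas 3 and 4 combine as follows.

**Corollary 1.** *Let $G$ be obtained by applying Lemma 3 to the pair $(B,\Gamma)$ above. If $\Phi$ is splittable, then $\mathrm{cl}_s(G)\le2$. Otherwise, every $s$-club of $G$ meets $V(B)$ in a set that is feasible and not active.*

It remains to design frames in which many inactive sets are needed.

### 3.3. Approximation hardness for even $s$

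We define the next frame for both parities of $s$, since Section 3.4 uses it too.

Let $h=\lceil4\log_2m\rceil$ and $q=2^h$, so that $m^4\le q<2m^4$. If $s$ is even, let $L$ be the largest odd integer not exceeding $h/2$. If $s$ is odd, let $L=1$. Let $\mathcal X$ consist of the subsets of $[L]$ of size $(L+1)/2$. Any two members of $\mathcal X$ intersect. For distinct strings $\sigma,\tau\in\{0,1\}^h$, let $\Delta(\sigma,\tau)$ be the first position at which they differ. The colors are the pairs $(p,a)\in[h]\times[L]$, so $M=hL$. We call $a$ the *index* of the color.

*Terminals and legs.* The set of *terminals* is $T=\{0,1\}^h\times\mathcal X$. For each terminal $t=(\sigma,X)$ and each color $(p,a)$ with $a\in X$, attach to $t$ a path of length $\lceil s/2\rceil-1$, called a *leg*. Its far end is the *$(p,a)$-tip* of $t$. If $s=2$, the tip is $t$ itself.

*Ports, for even $s$.* For each pair $\{\sigma,\tau\}$ of distinct strings and each $a\in[L]$, add a *port* of color $(p,a)$, where $p=\Delta(\sigma,\tau)$. Make it adjacent to the $(p,a)$-tips of all terminals $(\sigma,X)$ and $(\tau,X)$ with $a\in X$.

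*Ports, for odd $s$.* There is one terminal per string, and the $(p,1)$-tips serve as the ports of color $(p,1)$. The $(p,1)$-tips for $\sigma$ and $\tau$ are adjacent exactly when $p=\Delta(\sigma,\tau)$.

*Anchors.* For each terminal $t$ and color $\mu$ there is an anchor $y_{t,\mu}$ of color $\mu$. If $s=2$, these anchors are all distinct. If $s\ge3$, there is just one anchor of each color, so $y_{t,\mu}$ does not depend on $t$. Make $y_{t,\mu}$ adjacent to all ports of color $\mu$, and join it to $t$ by a path of length $s-1$.

*Demands.* The set $\Gamma_0$ consists of all terminal–terminal pairs and all terminal–port pairs.

We check that this is a frame. Two terminals $(\sigma,X)$ and $(\tau,Y)$ are connected in $s$ steps through their legs of color $(\Delta(\sigma,\tau),a)$, for any $a\in X\cap Y$. If $\sigma=\tau$, which happens only for even $s$, use any port of index $a$ whose pair contains $\sigma$. A terminal $t$ reaches any port of color $\mu$ in $s$ steps through $y_{t,\mu}$. So (F1) holds.

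If $s\ge3$, the distance from a terminal to an anchor is at least $\min\{s-1,r+1\}=r+1$. If $s=2$, each anchor is adjacent to exactly one terminal. Every path in $F$ between anchors of different colors passes through a terminal. This gives (F2), and also
$$\mathrm{dist}_F(y_{t,\mu},y_{t',\nu})>s\qquad\text{whenever }t\ne t'\text{ and }\mu\ne\nu.\tag{2}$$
Moreover, every terminal qualifies for (A3).

A *bundle* is a set of terminals of the form $\{(\sigma,X)\mid X\in\mathcal X,\ a\in X\}$, for a fixed string $\sigma$ and a fixed index $a$.

**Lemma 5.** *For this frame, if $S\subseteq V(B)$ is feasible and not active, then $S\cap T$ is contained in a union of at most 65 bundles.*

*Proof of Lemma 5.* We may assume that $|S\cap T|\ge2$.

We group the ports and the nonterminal leg vertices into *zones*. Consider the leg of color $(p,a)$ at $(\sigma,X)$, and let $\rho$ consist of the first $p-1$ bits of $\sigma$. The nonterminal vertices of this leg belong to zone $(\rho,a)$. For even $s$, so do the ports of color $(p,a)$ adjacent to its tip. This is consistent, because strings with $\Delta(\sigma,\tau)=p$ share their first $p-1$ bits. Each zone has a single color.

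A terminal $(\sigma,X)$ *meets* zone $(\rho,a)$ if $\rho$ is a prefix of $\sigma$ and $a\in X$. In $B$, a zone can be entered only from a terminal that meets it or from an anchor of its color.

*Paths between terminals.* Consider a path in $B$ of length at most $s$ between distinct terminals with strings $\sigma$ and $\tau$. It contains no anchor: for $s\ge3$ this would take at least $2r+2$ steps, and for $s=2$ no anchor has two terminal neighbors. So, from either end, the path reaches its first port after exactly $r$ steps. These two ports coincide if $s$ is even, and they are distinct and adjacent if $s$ is odd. We conclude:

(∗) The path has length exactly $s$ and contains a port in a zone that both terminals meet. If $\sigma\ne\tau$, this port has color $(\Delta(\sigma,\tau),a)$ for some $a$.

*Paths from terminals to ports.* Say that $t\in S\cap T$ *misses* color $\mu$ if $S$ contains a port of color $\mu$ in a zone that $t$ does not meet. In that case, $B[S]$ has a path of length at most $s$ from $t$ to this port. By (∗), all other terminals are at distance at least $s$ from $t$. So the path enters the zone from an anchor of color $\mu$. If $s=2$, this anchor is adjacent to $t$. In all cases, $y_{t,\mu}\in S$.

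Suppose that two terminals $t,t'\in S$ each miss at least four colors. Then (A1) holds. Choosing different colors missed by $t$ and $t'$ gives (A2), by (2). The terminal $t$ gives (A3). This contradicts the assumption on $S$. Hence all terminals of $S$, with at most one exception, miss at most three colors. Call these terminals *ordinary*.

*Ordinary terminals have at most 16 different strings.* Suppose that they have at least 17, and let $p_0$ be the first position at which these strings do not all agree. Some nine of them share the same bit at $p_0$, and some ordinary terminal $t_0$ has the opposite bit. On pairs of the nine strings, $\Delta$ takes at least four values, since three positions can distinguish at most eight strings. All of these values exceed $p_0$.

For each such value $p$, feasibility and (∗) give a port of $S$ in a zone $(\rho,a)$, where $\rho$ is a prefix of length $p-1\ge p_0$ of one of the nine strings. The terminal $t_0$ does not meet this zone. So $t_0$ misses four colors, a contradiction.

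*At most four indices suffice.* If the ports in $S$ have at most three different indices, let $I$ be the set of these indices. By (∗), every terminal $(\sigma,X)\in S$ has $X\cap I\ne\emptyset$. Otherwise, let $I$ consist of four indices of ports in $S$. A terminal $(\sigma,X)\in S$ with $X\cap I=\emptyset$ then misses four colors. In either case, $X\cap I\ne\emptyset$ for every ordinary terminal $(\sigma,X)$.

The ordinary terminals thus lie in at most $16\cdot4$ bundles. One more bundle covers the exception. $\square$

Every set of at most $(L-1)/2$ indices is disjoint from some member of $\mathcal X$. Covering $T$ therefore takes at least $(L+1)/2$ bundles for each of the $q$ strings. By Corollary 1 and Lemma 5,
$$\overline{\mathrm{cl}}_s(G)\ge\frac{q(L+1)}{130}\qquad\text{if }\Phi\text{ is not splittable}.\tag{3}$$

**Theorem 2.** *For every fixed even $s\ge2$, there is a constant $c>0$ such that it is NP-hard to distinguish $n$-vertex graphs with $\mathrm{cl}_s(G)\le2$ from those with $\overline{\mathrm{cl}}_s(G)>2c\sqrt{n\ln n}$. In particular, approximating minimum $s$-club partitioning or covering within $c\sqrt{n\ln n}$ is NP-hard.*

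*Proof of Theorem 2.* We use the frame above and bound the size of $G$. We have $|T|\le q2^L\le q^{3/2}$, $M\le h^2$ and $m\le q^{1/4}$. The frame has $\binom q2L$ ports and $O(|T|M)$ other vertices. By (1), $|V(B)|=O(q^2h)$.

Lemma 3 also needs an exemption family. Divide $V(B)$ into classes. Each terminal, each token, and $\omega$ is a class by itself. Each $A_\mu$ is a class, the ports form one class, and all remaining vertices form one class. No class contains a demand, and between any two classes either all pairs are demands or none is. So the classes, together with the demand-free unions of two classes, form an exemption family $\mathcal C$.

The number of nonterminal classes is $K=O(M^3m)=O(h^6q^{1/4})$. Every union in $\mathcal C$ involves one of them, because any two terminals form a demand. Hence
$$|\mathcal C|\le(|T|+K)(K+1)=O(q^2).$$

Thus $n=O(q^2h)$, and $G$ is constructed in time polynomial in $m$. It follows that $\sqrt{n\ln n}=O(qh)$. If $\Phi$ is splittable, then $\mathrm{cl}_s(G)\le2$ by Corollary 1. Otherwise, (3) and $L+1\ge h/4$ give
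$$\overline{\mathrm{cl}}_s(G)\ge qh/520=\Omega\big(\sqrt{n\ln n}\big).$$
Lemmas 1 and 2 complete the proof. $\square$

### 3.4. Approximation hardness for odd $s$

For covering, we reuse the preceding frame. For partitioning, a simpler frame gives a larger gap, because terminals must compete for shared ports.

**Theorem 3.** *For every fixed odd $s\ge3$, there is a constant $c>0$ such that it is NP-hard to distinguish $n$-vertex graphs with $\mathrm{cl}_s(G)\le2$ from*

*(a) those with $\mathrm{cl}_s(G)>2cn$, and also from*

*(b) those with $\overline{\mathrm{cl}}_s(G)>2cn/\ln n$.*

*In particular, it is NP-hard to approximate minimum $s$-club partitioning within $cn$, or minimum $s$-club covering within $cn/\ln n$.*

*Proof of Theorem 3.* (a) Let $\ell=3(s+1)$. Create a port $w_{i,k}$ for each $i\in[m]$ and each *level* $k\in\{0,\dots,\ell\}$. Two ports are adjacent exactly when their levels are consecutive. For $i\in[m]$ and $k\in[\ell]$, create a terminal $t_{i,k}$ of level $k$. Join it by paths of length $r$ to its *lower port* $w_{i,k-1}$ and to its *upper port* $w_{i,k}$.

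The demands $\Gamma_0$ are the pairs of terminals of equal level. The anchors of color $\mu\in[4]$ are the ports of level $(\mu-1)(s+1)$. Terminals of equal level are connected in $r+1+r=s$ steps, which gives (F1). Ports of levels $k$ and $k'$ are at distance at least $|k-k'|$, which gives (F2). By (1) and Lemma 3, the resulting graph $G$ has $n=O(m)$ vertices. If $\Phi$ is splittable, then $\mathrm{cl}_s(G)\le2$ by Corollary 1.

Suppose that $\Phi$ is not splittable, and consider a partition of $G$ into $s$-clubs. Call a terminal *deficient* if its part lacks at least one of its two ports.

For every $i$, some terminal $t_{i,k}$ is deficient. Otherwise, the disjointness of the parts would put $w_{i,0},\dots,w_{i,\ell}$ in a single part. These ports satisfy (A1) and (A2), and $w_{i,r+1}$ satisfies (A3). This contradicts Corollary 1. So there are at least $m$ deficient terminals.

Now take two terminals of equal level in the same part. By feasibility, they are connected by a path of length at most $2r+1$ that lies in $B$ and in this part. From either end, the first $r$ steps lead to a port of that terminal. These two ports are distinct, so they must be adjacent. Thus one is a lower port and the other is an upper port.

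It follows that, for each level, a part has at most one terminal that lacks its lower port and at most one that lacks its upper port. Each part therefore contains at most $2\ell$ deficient terminals. Hence $\mathrm{cl}_s(G)\ge m/(2\ell)=\Omega(n)$.

(b) Use the frame of Section 3.3. Here $|T|=q$, $M=|A|=h$ and $|V(F)|=O(qh)$. By (1) and Lemma 3, we have $q\le n=O(qh)$, so $n/\ln n=O(q)$. If $\Phi$ is splittable, then $\mathrm{cl}_s(G)\le2$. Otherwise, (3) gives $\overline{\mathrm{cl}}_s(G)\ge q/65=\Omega(n/\ln n)$. $\square$

### 3.5. Approximation algorithm for odd $s$

We now show that the linear bound in Theorem 3(a) does not extend to covering, unless $\mathrm P=\mathrm{NP}$. Let $s=2r+1\ge3$. When no ball covers many new vertices, we use clubs of the following shape.

**Lemma 6.** *Let $u_1,\dots,u_k$ be vertices, where $k\ge2$. Suppose that $a_i\in N^r[u_i]$ for $i<k$, that $b_j\in N^r[u_j]$ for $j>1$, and that $\mathrm{dist}_G(a_i,b_j)\le1$ whenever $i<j$. Choose a shortest $u_i,a_i$-path for each $i<k$ and a shortest $u_j,b_j$-path for each $j>1$. Then the set $S$ of vertices on these paths is an $s$-club.*

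*Proof of Lemma 6.* All distances in this proof are taken in $G[S]$. Let $Q$ be the set of all $a_i$ and $b_j$. Every $a_i$ is within distance one of $b_k$, and every $b_j$ is within distance one of $a_1$. So the $a_i$ are pairwise within distance two, as are the $b_j$, and any two vertices of $Q$ are within distance three. Also, each of $a_1$ and $b_k$ is within distance two of all of $Q$.

It follows that each $u_i$ is within distance $r+2$ of all of $Q$. Every other vertex of $S$ is within distance $r-1$ of some vertex of $Q$. Two such other vertices are therefore within distance $2(r-1)+3=s$, and each is within distance $(r-1)+(r+2)=s$ of every $u_i$. Finally, for $i<j$, the route from $u_i$ through $a_i$ and $b_j$ to $u_j$ has length at most $s$. $\square$

**Lemma 7.** *Let $d\ge1$, $k\ge2$ and $f\ge\alpha(G^s)$ be integers. Let $W\subseteq V$ satisfy $|W|\ge(d^2+2)^{dk+f}$ and $|N^r[w]|\le d$ for all $w\in W$. Then an $s$-club containing at least $k$ vertices of $W$ can be found in polynomial time.*

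*Proof of Lemma 7.* Number the vertices of each ball $N^r[w]$. Repeat the following round $dk+f$ times.

Remove any vertex $u$ from $W$, and classify each remaining $w\in W$. If $\mathrm{dist}_G(u,w)>s$, its class is *far*. Otherwise, its class is a pair $(a,\beta)\in N^r[u]\times[d]$ such that $a$ equals or is adjacent to the $\beta$-th vertex of $N^r[w]$. Such a pair exists because $s=2r+1$. Replace $W$ by a largest class, and mark $u$ with that class.

There are at most $d^2+1$ classes. When $|W|\ge d^2+2$, a round retains at least $(|W|-1)/(d^2+1)\ge|W|/(d^2+2)$ vertices. So all rounds can be completed.

The vertices marked far have pairwise distances greater than $s$, so there are at most $f$ of them. Hence some $\beta$ occurs in the marks of $k$ vertices $u_1,\dots,u_k$, listed in order of removal. Let $(a_i,\beta)$ be the mark of $u_i$. For $j>1$, let $b_j$ be the $\beta$-th vertex of $N^r[u_j]$. If $i<j$, then $u_j$ survived the round of $u_i$, so $b_j$ exists and $\mathrm{dist}_G(a_i,b_j)\le1$. Now apply Lemma 6. $\square$

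**Algorithm 2** Club-Covering-Odd$(G,s)$

1. Set $f\leftarrow\big\lfloor\frac14\sqrt{\ln n/\ln\ln n}\big\rfloor$ and $U\leftarrow V$.
2. While $|U|>n/f$:
   - Set $k\leftarrow\big\lceil f\sqrt{|U|/n}\,\big\rceil$ and $d\leftarrow\lfloor2kn/|U|\rfloor$.
   - If some ball $N^r[v]$ contains at least $k$ vertices of $U$, let $S$ be that ball.
   - Otherwise, run the procedure of Lemma 7 on $W=\{u\in U\mid |N^r[u]|\le d\}$ to obtain $S$. If it fails, go to step 3.
   - Add $S$ to the cover and set $U\leftarrow U\setminus S$.
3. Add each vertex of $U$ to the cover as a singleton.

**Theorem 4.** *For every odd $s\ge3$, minimum $s$-club covering has a polynomial-time $O\big(n\sqrt{\log\log n/\log n}\big)$ approximation.*

*Proof of Theorem 4.* If $n$ is below a suitable absolute constant, return singletons. Otherwise, run Algorithm 2. Each club in its output covers a new vertex, so there are at most $n$ clubs. If $\overline{\mathrm{cl}}_s(G)>f$, the ratio is therefore at most $n/f$. Assume from now on that $\overline{\mathrm{cl}}_s(G)\le f$, so that $\alpha(G^s)\le f$.

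We claim that the procedure of Lemma 7 never fails. Whenever it is called,
$$\sum_{u\in U}|N^r[u]|=\sum_{v\in V}|N^r[v]\cap U|<kn.$$
Hence $|W|\ge|U|/2>n/(2f)$. Let $x=n/|U|$, so that $1\le x<f$. Then
$$2\le k\le2f/\sqrt x,\qquad d\le2kx\le4f^{3/2},\qquad dk\le2k^2x\le8f^2.$$
For large $n$, this gives
$$(d^2+2)^{dk+f}\le(18f^3)^{9f^2}\le n^{27/32+o(1)}\le\frac n{2f}<|W|,$$
which proves the claim.

Each iteration removes at least $k$ vertices from $U$. It therefore decreases $\sqrt{|U|}$ by at least $k/(2\sqrt{|U|})\ge f/(2\sqrt n)$. So there are at most $2n/f$ iterations, followed by at most $n/f$ singletons. The ratio is at most $3n/f$. $\square$

## 4. Conclusion and Future Work

Assuming $\mathrm P\ne\mathrm{NP}$, the best polynomial-time approximation factor for minimum $s$-club partitioning is $\Theta(\sqrt{n\log n})$ for fixed even $s\ge2$ and $\Theta(n)$ for fixed odd $s\ge3$. The even case extends to covering. The hardness persists under the promise that two clusters suffice.

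For covering with fixed odd $s\ge3$, the best factor lies between $\Omega(n/\log n)$ and $O(n\sqrt{\log\log n/\log n})$ under the same assumption. What is the right power of $\log n$, and does it depend on $s$? We have also made no attempt to optimize the constants in the reductions. How do the thresholds behave when $s$ grows with $n$? Do similar gaps hold for bipartite or chordal graphs?
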